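\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\Sc}{\mathcal S}
\DeclareMathOperator{\fr}{frac}

\title{A classification of the fixed functions that approximate every
continuous function by addition and composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ismailov showed that $1-t/2$, paired with any continuous non-affine
function, generates a dense class under addition and composition, and he
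asked which affine maps share this property. We characterize all
continuous functions that share it, with no assumption of smoothness or
growth. There are three elementary conditions and one test: some constant
function must be approximable. For $at+b$ the answer is that $a$ is
negative and not an integer, and $b\ne0$. The same conditions describe all
functions that generate a dense class on their own. In particular, a
continuous function that is bounded above or below does so if and only if
it is strictly decreasing and vanishes at a point other than the origin.
Thus $2-e^t$ is a single generator. No polynomial is one. Multivariate
versions are also proved.
\end{abstract}

\section{Introduction}

How much can be built from a small stock of functions by adding them and
substituting them into one another? This question goes back to Hilbert's
13th problem. Its best known answer is the theorem of
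Kolmogorov~\cite{Kolmogorov} and Arnold~\cite{Arnold}, according to which
addition and continuous functions of one variable suffice to represent
every continuous function on a cube. The outer functions in that
representation change with the function represented.

If approximation is accepted in place of representation, one nonlinear
function is enough, provided that linear operations are free. Leshno, Lin,
Pinkus and Schocken~\cite{Leshno} proved that shallow networks with a
continuous activation are dense precisely when the activation is not a
polynomial. When the nonlinearity may be nested, the relevant result is an
older one of de Leeuw and Katznelson~\cite{dLK}. A closed linear subspace
of $C(K)$ that contains the constants, separates points, and is stable
under a continuous non-affine function is all of $C(K)$; see
also~\cite{BX}.

Several authors have restricted the linear operations as well.
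Gashkov~\cite{Gashkov} studied the complexity of approximation by circuits
over particular bases of continuous functions. Networks with finitely many
admissible weights were treated by Beknazaryan~\cite{Beknazaryan} and by
G\"unt\"urk and Li~\cite{GunturkLi}. For Kolmogorov--Arnold networks,
Ismailov~\cite{IsmailovKAN} showed that a continuous non-affine edge
function needs the help of only finitely many affine ones.

The work closest to ours is Ismailov's subsequent paper~\cite{Ismailov}.
Its main theorem says that for every continuous non-affine $g$, the
functions obtained from $g$ and
\[
\varphi(t)=1-\frac t2
\]
by addition and composition are dense in $C(K)$ for all compact
$K\subset\R$. The proof derives every dyadic affine map from $\varphi$ by
exact identities, and it extends to $\varphi(t)=b-t/q$ with $b\ne0$ and an
integer $q\ge2$. The description of all admissible affine maps is left
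open in \cite[Remark~3.3]{Ismailov}. The same paper constructs a single
generator, namely a non-affine iterative cube root of $1-t/2$. These
results suggest a wider question.

\begin{center}
\emph{Which continuous functions can take the place of $1-t/2$,\\
and which generate a dense class without any companion?}
\end{center}

Our main result, Theorem~\ref{thm:main}, says that a continuous $\varphi$
can take the place of $1-t/2$ if and only if it is strictly decreasing,
has a zero, preserves no lattice $h\Z$ and no congruence modulo $h$, and
generates approximations to at least one constant function. The single
generators are exactly the non-affine functions with these properties
(Theorem~\ref{thm:single}). For affine maps the conditions become
\[
a<0,\qquad a\notin\Z,\qquad b\ne0,
\]
which settles the problem of~\cite{Ismailov} in one and in several
variables.

The condition on constants is the only one that cannot be read directly
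from $\varphi$. We prove that it follows from the others if $\varphi$ is
bounded above or below, if $\varphi$ has asymptotes at both ends, or if
$\varphi$ is Lipschitz with constant less than $2$. For these classes the
classification is fully explicit. The condition cannot be omitted in
general, since it fails for every polynomial of degree at least $2$.

The main difficulty is that neither subtraction nor multiplication by real
numbers is given, and for a general $\varphi$ there are no identities that
produce them. We first recover both on a very short interval, using
Wiener's lemma on continuous measures in place of smoothness. A
connectedness argument then carries the linear structure to intervals of
any length. Only at that point does the argument of de Leeuw and
Katznelson become available.

Section~\ref{sec:approx} proves a density criterion for families of
generators and deduces the univariate and multivariate classifications.
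Section~\ref{sec:remarks} discusses the hypotheses.
Section~\ref{sec:single} is devoted to single generators and to the
condition on constants.

\section{Approximation by superpositions of fixed functions}\label{sec:approx}

We begin with notation and two lemmas. After that we prove the general
criterion and apply it, first in one variable and then in several.

\subsection*{The generated classes}

All functions are real-valued, and $C(\R)$ carries the topology of uniform
convergence on compact sets. We write $t$ for the identity function,
$f^{\circ k}$ for the $k$th iterate of $f$, and $\N=\{1,2,\dots\}$.

Let $G\subset C(\R)$ be nonempty. Denote by $\Sc(G)$ the smallest class
that contains $G$ and is closed under addition and composition. Denote by
$\Sc_n(G)$ the smallest class of functions on $\R^n$ that contains the
coordinates and is closed under addition and under $u\mapsto g\circ u$,
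$g\in G$. For one or two generators we write $\Sc(\varphi)$,
$\Sc(g,\varphi)$, and so on. A class is called \emph{dense} if its
restrictions are dense in $C(K)$ for every compact $K$.

Induction on the construction of $f\in\Sc_1(G)$ shows that
$u\mapsto f\circ u$ maps each of the classes $\Sc(G)$ and $\Sc_n(G)$ into
itself. In particular, $\Sc_1(G)$ is closed under composition and contains
$\Sc(G)$.

\begin{lemma}\label{lem:reduction}
For each $n$, the class $\Sc_n(G)$ is dense if and only if $\Sc_1(G)$ is
dense. The class $\Sc(G)$ is dense if and only if $\Sc_1(G)$ is dense and
$G$ separates the points of $\R$.
\end{lemma}

\begin{proof}
If $u\in\Sc_n(G)$, then $u(t,\dots,t)\in\Sc_1(G)$. Two points not
separated by $G$ are not separated by $\Sc(G)$. This proves necessity in
both statements. Conversely, if $\Sc_1(G)$ is dense, then the closure of
$\Sc_n(G)$ or of $\Sc(G)$ in $C(K)$ is stable under addition and under
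$u\mapsto f\circ u$ for every $f\in C(\R)$. It is therefore an algebra
containing the constants, and the Stone--Weierstrass theorem applies.
\end{proof}

We shall use Dirichlet's approximation theorem in the following form. If
$x>0>y$, then $|kx+ly|$ can be made arbitrarily small with $k,l\in\N$
arbitrarily large. We also need Wiener's lemma
\cite[Chapter~VI, \S2]{Katznelson}: if $\nu$ is a finite Borel measure on
$\R$ without atoms and $\widehat\nu(\xi)=\int e^{-2\pi i\xi x}\,d\nu(x)$,
then
\[
\frac1R\int_0^R|\widehat\nu(\xi)|^2\,d\xi\to0\qquad(R\to\infty).
\]
Below, $\fr$ denotes the fractional part.

\begin{lemma}\label{lem:wiener}
Let $\mu$ be a finite signed Borel measure without atoms on a compact
interval $J$, and let $0<\theta<1$ and $\varepsilon>0$. There is $\xi>0$
such that
\[
\bigl|\mu(\{x\in B:\fr(\xi x+y)\le\theta\})-\theta\mu(B)\bigr|\le\varepsilon
\]
for every interval $B\subset J$ and every $y\in\R$.
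\end{lemma}

\begin{proof}
Partition $J$ into intervals $B_1,\dots,B_r$ with
$|\mu|(B_i)\le\varepsilon/3$. Let $\nu$ run over the restrictions of
$\mu^+$ and $\mu^-$ to these intervals. By Wiener's lemma, there are
$\xi_j>0$ with
\[
\sum_\nu\sum_{k=1}^j|\widehat\nu(k\xi_j)|^2<\frac1j .
\]
Hence the image of each $\nu$ under $x\mapsto\xi_jx \bmod 1$ converges
weakly to $\nu(J)$ times Lebesgue measure on the circle. Since the limit
has no atoms, the convergence is uniform over arcs. For $\xi=\xi_j$ with
$j$ large, the expression to be estimated is therefore at most
$\varepsilon/(3r)$ for all $y$ whenever $B$ is one of the $B_i$. An
arbitrary interval is a union of some of the $B_i$ and of parts of at most
two others, and each such part contributes at most $\varepsilon/3$.
\end{proof}

\subsection*{A density criterion}

The criterion uses two local hypotheses. Each concerns just one member of
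the family, and the remaining members may be nowhere differentiable.
\begin{enumerate}
\item[(R1)] Some member of $G$ has a finite negative derivative at some
point, or is nonincreasing and nonconstant on some interval.
\item[(R2)] Some member of $G$ has bounded variation on some compact
interval and is not of the form $mt+c$ with $m\in\Z$ on that interval.
\end{enumerate}

\begin{theorem}\label{thm:family}
Let $G$ be a family of nonconstant continuous functions satisfying
{\rm(R1)} and {\rm(R2)}. Then $\Sc_1(G)$ is dense if and only if the
following conditions hold:
\begin{enumerate}
\item[\rm(a)] some member of $G$ is non-affine;
\item[\rm(b)] there is no $h>0$ such that $g(t+h)-g(t)\in h\Z$ for all
$g\in G$ and $t\in\R$;
\item[\rm(c)] the only nonempty closed set $A\subset\R$ with
$A+A\subset A$ and $g(A)\subset A$ for all $g\in G$ is $\R$ itself;
\item[\rm(d)] the closure of $\Sc_1(G)$ in $C(\R)$ contains a constant
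function.
\end{enumerate}
The conditions are necessary for every nonempty $G\subset C(\R)$.
\end{theorem}

\begin{proof}
Conditions (a) and (d) are plainly necessary. If (b) fails, then each
$g\in G$ preserves congruence modulo $h$, so $u(h)-u(0)\in h\Z$ for all
$u\in\Sc_1(G)$. If (c) fails for $A$, then $u(A)\subset A$ for all
$u\in\Sc_1(G)$. In neither case is the class dense.

Now assume (a)--(d), and let $M$ be the closure of $\Sc_1(G)$ in $C(\R)$.
Addition and composition are continuous in this topology, so $M$ is closed
under both. The constants belonging to $M$ form a set $A$ as in (c),
nonempty by (d). Thus \emph{$M$ contains all constants}.

For a compact interval $K$, let $M_K$ be the closure in $C(K)$ of the
restrictions of members of $M$, and put
\[
V_K=\{u\in M_K:\ \lambda u\in M_K\text{ for all }\lambda\in\R\}.
\]
This is a closed linear subspace containing the constants. If $u\in M_K$
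and $f\in M$, then $f\circ u\in M_K$. Passing to limits, we obtain the
following rule for compact intervals $I\supset u(K)$:
\begin{equation}\label{eq:rule}
f\in M_I\ \Longrightarrow\ f\circ u\in M_K,
\qquad
f\in V_I\ \Longrightarrow\ f\circ u\in V_K .
\end{equation}
We shall prove in five steps that $V_K=C(K)$.

\medskip
\noindent\emph{Step 1. There is $\delta_1>0$ such that $-t\in M_{I_1}$,
where $I_1=[-\delta_1,\delta_1]$.}

The set $\mathcal T=\{t+f:f\in M\}$ contains the translations and is
closed under composition. We claim that there is $\delta_1>0$ such that,
for each $\ell\in(0,2\delta_1]$, some member of $\mathcal T$ maps some
closed interval of length $\ell$ onto a shorter interval.

Take $\varphi$ as in (R1). Suppose first that $\varphi'(c)=s<0$ is finite
at some point $c$. Put $m=\lceil-s\rceil\ge1$. Then
$T=mt+\varphi\in\mathcal T$, and $T([c,c+\ell])$ has length
$(m+s)\ell+o(\ell)$, where $0\le m+s<1$. The claim follows.

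If there is no such point, then $\varphi$ is nonincreasing and nonconstant
on an interval $[p,q]$, and by Lebesgue's theorem it has derivative $0$ at
an interior point. For all small $\ell$, the continuous nonnegative
function $c\mapsto\varphi(c)-\varphi(c+\ell)$ on $[p,q-\ell]$ thus takes a
value less than $\ell$. It is not identically zero, so
\[
0<\varphi(c)-\varphi(c+\ell)<\ell
\]
for some $c$. For $T=t+\varphi$ and $c\le x<y\le c+\ell$ we get
\[
T(y)-T(x)=(y-x)-(\varphi(x)-\varphi(y))\in(-\ell,\ell),
\]
which proves the claim in this case too.

Let $\ell\le2\delta_1$ be the infimum of the lengths of $T(I_1)$,
$T\in\mathcal T$, and suppose that $\ell>0$. By the claim and continuity,
some $T_0\in\mathcal T$ maps an interval $J$ of length greater than $\ell$
onto an interval of length less than $\ell$. After a translation, some
$T\in\mathcal T$ maps $I_1$ into $J$. Then $T_0\circ T$ contradicts the
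definition of $\ell$. Hence $\ell=0$. Adding suitable constants, we find
$f_k\in M$ with $t+f_k\to0$ uniformly on $I_1$, as required.

By \eqref{eq:rule} and the availability of constants, it follows that
\begin{equation}\label{eq:neg}
u\in M_K,\quad \max_K u-\min_K u\le\delta_1
\quad\Longrightarrow\quad -u\in M_K .
\end{equation}

\medskip
\noindent\emph{Step 2. There is $\delta_0>0$ such that $t\in V_{I_0}$,
where $I_0=[-\delta_0,\delta_0]$.}

Take a function $\psi$ and an interval as in (R2). Suppose first that
$\psi$ is affine there, with slope $a\notin\Z$. For a sufficiently small
$I_0\subset I_1$, the set $M_{I_0}$ contains $at$, $t$ and $-t$. Hence it
contains $\alpha t$, where $\alpha=\fr(a)\in(0,1)$. By \eqref{eq:rule} it
contains $m\alpha^kt$ for all $m\in\Z$ and $k\in\N$. These multipliers are
dense in $\R$, so $t\in V_{I_0}$.

Otherwise the interval has an interior point in no neighborhood of which
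$\psi$ is affine. All translates of $\psi$ lie in $M$, so we may assume
that this point is $0$. Choose $\delta>0$ such that $\psi$ has bounded
variation and oscillation at most $\delta_1$ on $[-2\delta,2\delta]$, and
put $I=[-\delta,\delta]$. By \eqref{eq:neg},
\begin{equation}\label{eq:shifts}
\pm\psi(t+s)\in M_I\qquad(s\in I).
\end{equation}
Let $\mu=d\psi$ be the Stieltjes measure of $\psi$ on
$[-2\delta,2\delta]$. It has no atoms. Fix $p<q$ in $I$, $0<\theta<1$ and
$\varepsilon>0$, and take $\xi$ from Lemma~\ref{lem:wiener}. The set
\[
E=\{s\in[p,q]:\fr(\xi s)\le\theta\}
\]
is a finite union of intervals. Hence the function $t\mapsto\mu(t+E)$ is a
finite sum of differences $\psi(t+s')-\psi(t+s)$, and it belongs to $M_I$
by \eqref{eq:shifts}. The lemma, applied with $B=[t+p,t+q]$ and
$y=-\xi t$, gives
\[
\bigl|\mu(t+E)-\theta\bigl(\psi(t+q)-\psi(t+p)\bigr)\bigr|\le\varepsilon
\qquad(t\in I).
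\]
Thus $M_I$ contains $\theta(\psi(t+q)-\psi(t+p))$ for every
$\theta\in(0,1)$. By \eqref{eq:shifts} it also contains all integer
multiples of this difference. Therefore
\[
\psi(t+q)-\psi(t+p)\in V_I\qquad(p,q\in I).
\]

Since $\psi$ is not affine on $I$, there is
$\rho\in C_c^\infty(-\delta,\delta)$ with $\int\psi\rho''=-1$. The smooth
function
\[
\int\psi(t+s)\rho'(s)\,ds=\int\bigl(\psi(t+s)-\psi(t)\bigr)\rho'(s)\,ds
\]
lies in $V_I$ and has derivative $1$ at the origin. Subtracting a
constant, we obtain a smooth $v\in V_I$ with $v(0)=0$ and $v'(0)=1$. Put
$T=t-v\in M_I$, and choose $I_0\subset I$ so small that $|T(t)|\le|t|/2$
on $I_0$. By \eqref{eq:rule}, every $v\circ T^{\circ j}$ lies in
$V_{I_0}$. Since
\[
\sum_{j=0}^{k-1}v\circ T^{\circ j}=t-T^{\circ k}\longrightarrow t
\]
uniformly on $I_0$, we conclude that $t\in V_{I_0}$.

\medskip
From now on $K$ is an arbitrary compact interval.

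\medskip
\noindent\emph{Step 3. Every connected subset of $M_K$ that meets $V_K$ is
contained in $V_K$.}

Let $u\in M_K$ and $v\in V_K$ satisfy $\|u-v\|_K\le\delta_0$. Then $u-v$
belongs to $M_K$ and takes values in $I_0$. By Step~2 and
\eqref{eq:rule}, $u-v\in V_K$, and so $u\in V_K$. Thus $V_K$ is both open
and closed in $M_K$.

\medskip
\noindent\emph{Step 4. The space $V_K$ is an algebra.}

Let $g_0\in G$ be non-affine and let $u\in V_K$. The set
$\{g_0(su+c):s,c\in\R\}$ is a connected subset of $M_K$ that contains a
constant. By Step~3 it lies in $V_K$. We can now use the classical
smoothing argument (cf.~\cite{dLK,Leshno}). Choose
$\rho\in C_c^\infty(\R)$ with $\int g_0\rho''=1$, and put
$H(y)=\int g_0(y+c)\rho(c)\,dc$. Then $H(su)\in V_K$ for all $s$, and
\[
\frac{H(su)+H(-su)-2H(0)}{s^2}\longrightarrow H''(0)u^2=u^2\qquad(s\to0)
\]
uniformly on $K$. Hence $V_K$ is closed under squaring, and therefore
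under products.

\medskip
\noindent\emph{Step 5. The space $V_K$ separates the points of $K$.}

Fix $x<y$ in $K$ and put $h=y-x$. We first show that there is
$w\in\Sc_1(G)$ for which $w(t+h)-w(t)$ is not constant. Suppose not. Then
each $g\in G$ is the sum of a linear function $a_gt$ and a continuous
$h$-periodic function. By (b), some $g$ has $a:=a_g\notin\Z$. The iterate
$g^{\circ k}$ differs from $a^kt$ by a bounded function. Hence it is
surjective, and its constant increment is
\[
g^{\circ k}(t+h)-g^{\circ k}(t)=a^kh .
\]
The increment of $g_0\circ g^{\circ k}$ is constant as well. It follows
that the closed subgroup
\[
P=\{d\in\R:\ g_0(t+d)-g_0(t)\text{ does not depend on }t\}
\]
contains $a^kh$ for all $k\ge0$. It then contains the nonzero numbers
$(a-\lfloor a\rfloor)^kh$, which tend to $0$, and so $P=\R$. Thus
$g_0-g_0(0)$ is additive and continuous, contrary to the choice of $g_0$.

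Fix such a $w$, and write $D(u)=u(y)-u(x)$. We claim that for every
$F\in\Sc_1(G)$ there is a connected set $C_F\subset M_K$ that contains
$F\circ w$ and on which $D$ is not constant. We argue by induction on the
construction of $F$.
\begin{itemize}
\item For $F=t$, take $C_F=\{w(t+c):c\in\R\}$.
\item For $F=F_1+F_2$, take $C_F=\{u+F_2\circ w:u\in C_{F_1}\}$.
\item For $F=g\circ F_1$ with $g\in G$, take
$C_F=\{g(u+c):u\in C_{F_1},\ c\in\R\}$.
\end{itemize}
Only the last case needs comment. Here $C_F$ is a continuous image of
$C_{F_1}\times\R$, hence connected. The set $J=D(C_{F_1})$ is a
nondegenerate interval, and
\[
D(C_F)=\{g(s+d)-g(s):s\in\R,\ d\in J\}.
\]
If this were a single point, $g$ would be constant on every translate of
$J$, and hence on $\R$. This is excluded, and the claim is proved.

By (d), we can choose $F\in\Sc_1(G)$ within $\delta_0$ of a constant on
$w(K)$. The proof of Step~3 shows that $F\circ w\in V_K$, and Step~3 then
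gives $C_F\subset V_K$. Some $u\in C_F$ has $D(u)\ne0$, so $V_K$ separates
$x$ and $y$.

\medskip
By the Stone--Weierstrass theorem, $V_K=C(K)$. Hence $\Sc_1(G)$ is dense.
\end{proof}

\subsection*{The univariate case}

We come to the main result. It has no regularity hypothesis, because
monotonicity is forced and supplies all that Theorem~\ref{thm:family}
requires.

\begin{theorem}\label{thm:main}
Let $\varphi\in C(\R)$. The class $\Sc(g,\varphi)$ is dense for every
continuous non-affine $g$ if and only if the following conditions hold:
\begin{enumerate}
\item[\rm(i)] $\varphi$ is strictly decreasing and has a zero;
\item[\rm(ii)] there is no $h\ge0$ with $\varphi(h\Z)\subset h\Z$;
\item[\rm(iii)] there are no $h>0$ and $m\in\Z$ with
$\varphi(t+h)=\varphi(t)+mh$ for all $t$;
\item[\rm(iv)] the closure of $\Sc_1(\varphi)$ in $C(\R)$ contains a
constant function.
\end{enumerate}
\end{theorem}

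Note that the case $h=0$ of (ii) says that $\varphi(0)\ne0$.

\begin{proof}
Assume (i)--(iv), and let $G=\{g,\varphi\}$ with $g$ non-affine. The
function $\varphi$ satisfies (R1). It satisfies (R2) because it is
monotone and, by (iii), is not affine with integer slope. Conditions (a)
and (d) are immediate. Condition (b) follows from (iii), since a
continuous function with values in $h\Z$ is constant.

To check (c), let $A$ be a nonempty closed set that is stable under
addition and under $\varphi$. By (ii) it contains some $x\ne0$. By (i),
the number $\varphi(Nx)\in A$ has the opposite sign for large $N\in\N$. If
$x,y\in A$ have opposite signs, Dirichlet's theorem shows that $-x$ is a
limit of numbers $(k-1)x+ly\in A$. Thus $A$ is a closed subgroup of $\R$,
and (ii) leaves only $A=\R$. By Theorem~\ref{thm:family}, $\Sc_1(G)$ is
dense. Since $\varphi$ is injective, Lemma~\ref{lem:reduction} shows that
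$\Sc(G)$ is dense.

For the converse, suppose first that $\varphi$ is non-affine. Taking
$g=\varphi$, we see that $\Sc(\varphi)$ is dense. Hence $\varphi$ is
injective, and therefore strictly monotone. If it were increasing, or of
one sign, the same would hold for every member of $\Sc(\varphi)$. This
proves (i). Conditions (ii), (iii) and (iv) follow from the necessity of
(c), (b) and (d), respectively.

Finally, let $\varphi(t)=at+b$. In each of the following cases even the
larger class $\Sc_1(g,\varphi)$ fails to be dense.
\begin{itemize}
\item If $a\ge0$ and $g=t^3$, all its members are nondecreasing.
\item If $b=0$ and $g=t^3$, all its members vanish at the origin.
\item If $a\in\Z$ and $g=\sin t$, condition (b) fails with $h=2\pi$.
\end{itemize}
Therefore $a<0$, $a\notin\Z$ and $b\ne0$. These properties imply
(i)--(iv). Indeed, (i) is clear, and (ii) and (iii) hold because
$\varphi(0)\ne0$ and $\varphi(h)-\varphi(0)=ah\notin h\Z$ for $h>0$. The
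affine map $\varphi+\lceil-a\rceil t\in\Sc_1(\varphi)$ has slope in
$(0,1)$, so its iterates converge to a constant. This gives (iv).
\end{proof}

The last paragraph of the proof also answers the question posed
in~\cite{Ismailov}.

\begin{corollary}\label{cor:affine}
The class $\Sc(g,at+b)$ is dense for every continuous non-affine $g$ if
and only if $a<0$, $a\notin\Z$ and $b\ne0$.
\end{corollary}

\subsection*{The multivariate case}

Here the coordinate functions separate points, so $\varphi$ need not be
injective. We call a function \emph{piecewise monotone} if every compact
interval splits into finitely many intervals on which it is monotone.

\begin{theorem}\label{thm:multi}
Let $n\ge1$ and $\varphi\in C(\R)$. Consider the property that
$\Sc_n(g,\varphi)$ is dense for every continuous non-affine $g$.
\begin{enumerate}
\item[\rm(1)] It holds whenever $\varphi$ satisfies {\rm(i)--(iv)}.
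\item[\rm(2)] For $\varphi(t)=at+b$, it holds if and only if $a<0$,
$a\notin\Z$ and $b\ne0$.
\item[\rm(3)] For $\varphi$ locally absolutely continuous or piecewise
monotone, it holds if and only if $\varphi(x)>\varphi(y)$ for some $x<y$
and the family $\{\varphi\}$ satisfies {\rm(b)}, {\rm(c)} and {\rm(d)}.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduction} we may take $n=1$. Statements (1) and (2)
were then obtained in the proof of Theorem~\ref{thm:main}.

In (3), the inequality $\varphi(x)>\varphi(y)$ and the assumed regularity
give (R1). The function $\varphi$ has locally bounded variation, so (b)
gives (R2). Conditions (b)--(d) pass from $\{\varphi\}$ to
$\{g,\varphi\}$, and sufficiency follows from Theorem~\ref{thm:family}.
For necessity, take $g=\varphi$ if $\varphi$ is non-affine. If $\varphi$
is affine, then by (2) it satisfies (i)--(iv), which imply the stated
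conditions.
\end{proof}

\section{Some remarks}\label{sec:remarks}

The following remarks concern the hypotheses and the limits of the results
above.

\begin{remark}
None of the conditions (i)--(iv) follows from the other three. The
function $1+t/2$ violates only (i), and $-t/2$ violates only (ii).

The function $\varphi(t)=1-t+\frac12\sin t$ violates only (iii). Here (ii)
holds because $\varphi(0)=1$ and $\varphi(1)$ is irrational, and (iv)
holds because $t+\varphi$ is a contraction.

The function $\varphi(t)=\frac12-t^3$ violates only (iv), which fails by
Theorem~\ref{thm:poly} below. Here (ii) holds because the iterates of $0$
are rational numbers with reduced denominators $2,2^3,2^9,\dots$, and no
set $h\Z$ contains them all.
\end{remark}

\begin{remark}
Constant generators must be excluded from Theorem~\ref{thm:family}. The
family $G=\{-t^3,1,-\sqrt2\}$ satisfies (R1), (R2) and (a)--(d). However,
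the induction in the proof of Theorem~\ref{thm:poly} shows that every
nonconstant member of $\Sc_1(G)$ is a polynomial with integer leading
coefficient. By Chebyshev's theorem, $t/2$ cannot be approximated on
$[-2,2]$. Thus it matters that the constant in (d) is produced from
nonconstant functions. This was used in Step~5.
\end{remark}

\begin{remark}
Condition (iv) reduces the approximation of all continuous functions to
that of one constant, but it is not a condition that can always be checked
by inspection. Section~\ref{sec:single} decides it for several large
classes. We do not know whether it follows from (i)--(iii) for every
Lipschitz function. Nor do we know a criterion like
Theorem~\ref{thm:multi}(3) for nowhere differentiable $\varphi$.
\end{remark}

\section{Which single functions are enough?}\label{sec:single}

One single generator was constructed in \cite[Section~4]{Ismailov}. We can
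now characterize all of them.

\begin{theorem}\label{thm:single}
For $\varphi\in C(\R)$, the class $\Sc(\varphi)$ is dense if and only if
$\varphi$ is non-affine and satisfies {\rm(i)--(iv)}. In that case
$\Sc_n(\varphi)$ is dense for every $n$.
\end{theorem}

\begin{proof}
If $\Sc(\varphi)$ is dense, then $\varphi$ is non-affine and every
$\Sc(g,\varphi)$ is dense, so Theorem~\ref{thm:main} gives (i)--(iv).
Conversely, apply Theorems~\ref{thm:main} and~\ref{thm:multi} with
$g=\varphi$.
\end{proof}

It remains to study (iv). We say that $\varphi$ has \emph{asymptotes at
both ends} if $\varphi(t)=a_\pm t+b_\pm+o(1)$ as $t\to\pm\infty$ for some
real $a_\pm$, $b_\pm$.

\begin{theorem}\label{thm:constants}
Let $\varphi$ be continuous and strictly decreasing, with a zero $z\ne0$.
Then {\rm(iv)} holds in each of the following cases:
\begin{enumerate}
\item[\rm(A)] $\varphi$ is bounded above or bounded below;
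\item[\rm(B)] $\varphi$ has asymptotes at both ends;
\item[\rm(C)] $|\varphi(t)|<2|t-z|$ for all $t\ne z$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (C), put $T=t+\varphi$. Since $\varphi(t)$ and $t-z$ have opposite
signs, $|T(t)-z|<|t-z|$ for $t\ne z$. Hence $|T^{\circ k}(t)-z|$ decreases
to a limit $d$. Any limit point $y$ of the orbit of $t$ satisfies
$|y-z|=|T(y)-z|=d$, so $d=0$. By Dini's theorem, $T^{\circ k}\to z$
uniformly on compact sets.

We turn to (A) and (B). In case (B) we may assume that (A) fails, so that
$a_+<0$ and $a_-<0$. Write $\Sc_1=\Sc_1(\varphi)$. We use repeatedly that
if a continuous $u$ has no zero on a compact set, then $\varphi(Nu)$ has
the sign opposite to that of $u$ on this set for all large $N\in\N$.

\medskip
\noindent\emph{Step 1. For any $p,q\in\R$, some $f\in\Sc_1$ is positive at
both $p$ and $q$.}

Since signs can be reversed, it is enough to achieve $f(p)f(q)>0$. If
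$pq>0$, take $f=t$. If $p=q=0$, take $f=\varphi$. Suppose that exactly one
point is zero, say $q=0\ne p$. Choose first $N$ and then $k$ large. The
functions $\varphi(Nt)$ and $\varphi(Nt)+kt$ have the same nonzero value
at $q$ and opposite signs at $p$, so one of them will do.

Let $pq<0$. For large $N$, the vectors $U=(p,q)$ and
$W=(\varphi(Np),\varphi(Nq))$ lie in the two different open quadrants
where the coordinates have opposite signs. For $k,l\in\N$, the function
$f=kt+l\varphi(Nt)$ has the pair of values $kU+lW$. If $U$ and $W$ are
linearly independent, the segment joining them misses the origin, and so
it passes through an open quadrant where the coordinates have the same
sign. Then $f(p)f(q)>0$ for suitable $k,l$. If they are dependent,
Dirichlet's theorem brings $kU+lW$ arbitrarily close to the origin. Then
$\varphi\circ f$ has the sign of $\varphi(0)\ne0$ at both points.

\medskip
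\noindent\emph{Step 2. For any compact $K$, some $u\in\Sc_1$ is positive
on $K$, and some is negative on $K$.}

Again it is enough to obtain one of the two signs. Suppose first that we
are in case (B) with $a_+\ne a_-$. Choose $k,l\in\N$ such that $k+la_+$
and $k+la_-$ have opposite signs. Then $w=kt+l\varphi$ tends to $+\infty$
at both ends, or to $-\infty$ at both ends. As $z\ne0$, the function
$\max(|t|,|\varphi(t)|)$ is bounded away from zero. Hence
$w(Nt)+w(N\varphi(t))$ has a constant sign for large $N$.

In the remaining cases there are a bounded continuous function $r$ with
limits $p,q$ at $\pm\infty$, integers $N_j\to\infty$, and
$\sigma_j\in\Sc_1$ such that
\[
\sigma_j(t)-r(N_jt)\to0
\]
uniformly on compact sets. In case (A), take $r=\varphi\circ\varphi$,
which is bounded and monotone, $N_j=j$, and $\sigma_j(t)=r(jt)$. In case
(B) with $a_+=a_-=a$, take $r=\varphi-at$ and
$\sigma_j(t)=m_jt+\varphi(N_jt)$, where $m_j,N_j\in\N$ are chosen by
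Dirichlet's theorem so that $m_j+aN_j\to0$.

By Step~1 there are $f\in\Sc_1$ and $\gamma>0$ with $f(p)>\gamma$ and
$f(q)>\gamma$. Fix $C>\sup|f\circ r|$. For large $j$ we have
$f\circ\sigma_j>-C$ on any given compact set, and $f\circ\sigma_j>\gamma$
on any given compact subset of $\R\setminus\{0\}$. Choose $L\in\N$ with
$(L-1)\gamma>C$. The functions $\varphi(it)$, $1\le i\le L$, have distinct
zeros $z/i$. Hence there is $\eta>0$ such that at each point of $K$ at
most one of them has absolute value less than $\eta$. For large $j$ it
follows that
\[
\sum_{i=1}^Lf\bigl(\sigma_j(\varphi(it))\bigr)\ge(L-1)\gamma-C>0
\qquad(t\in K).
\]

\medskip
\noindent\emph{Step 3. Approximation of a constant.}

In case (A), $\varphi$ has a finite limit $b$ at one end. Take $u$ from
Step~2 with the corresponding sign. Then $\varphi(Nu)\to b$ uniformly on
$K$. In case (B), take $u>0$ on $K$, and choose $m_j,N_j\in\N$ with
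$N_j\to\infty$ and $m_j+a_+N_j\to0$. Then
\[
m_ju+\varphi(N_ju)\to b_+
\]
uniformly on $K$. In both cases the constant does not depend on $K$, so
(iv) holds.
\end{proof}

\begin{corollary}\label{cor:bounded}
Let $\varphi\in C(\R)$ be bounded above or bounded below. Then
$\Sc(\varphi)$ is dense if and only if $\varphi$ is strictly decreasing
and vanishes at a point other than the origin.
\end{corollary}

\begin{proof}
Necessity follows from (i) and (ii). Conversely, such a function is
non-affine, satisfies (i) and $\varphi(0)\ne0$, and satisfies (iv) by
Theorem~\ref{thm:constants}. If (ii) or (iii) failed for some $h>0$, then
$\varphi((k+1)h)\le\varphi(kh)-h$ for all $k\in\Z$, and $\varphi$ would be
unbounded in both directions.
\end{proof}

\begin{corollary}\label{cor:explicit}
Suppose that $\varphi\in C(\R)$ has asymptotes at both ends, or that
$|\varphi(x)-\varphi(y)|<2|x-y|$ for all $x\ne y$. Then condition
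{\rm(iv)} may be omitted from Theorems~\ref{thm:main}
and~\ref{thm:single}.
\end{corollary}

\begin{proof}
Under (i) and (ii), case (B) or case (C) of Theorem~\ref{thm:constants}
applies.
\end{proof}

For example, each of the functions
\[
2-e^t,\qquad 1-\arctan t,\qquad 1-\frac t2-\max(t,0)
\]
generates a dense class by addition and composition alone. Together with
the coordinate functions, each does so in every dimension.

We finish with a negative result. The obstruction is the one familiar from
approximation by polynomials with integer coefficients~\cite{Ferguson}. It
applies here to arbitrary real coefficients because, without subtraction,
leading terms never cancel. We use Chebyshev's theorem that a monic
polynomial of positive degree has uniform norm at least $2$ on $[-2,2]$.

\begin{theorem}\label{thm:poly}
Let $\varphi$ be a real polynomial of degree $d\ge2$ with leading
coefficient $\alpha$, and put $\lambda=|\alpha|^{-1/(d-1)}$. Then
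\[
\max_{|t|\le2\lambda}|u(t)-c|\ge2\lambda
\qquad\text{for all }u\in\Sc_1(\varphi),\ c\in\R .
\]
Consequently, for no polynomial $\varphi$ is any of the classes
$\Sc(\varphi)$, $\Sc_n(\varphi)$ dense.
\end{theorem}

\begin{proof}
The substitution $u(t)\mapsto\lambda^{-1}u(\lambda t)$ fixes $t$ and
respects addition and composition. We may therefore assume that
$\alpha=\pm1$ and $\lambda=1$. Define signs by $\epsilon_0=1$ and
$\epsilon_{k+1}=\alpha\epsilon_k^d$. We claim that the leading term of
every $u\in\Sc_1(\varphi)$ has the form
\[
\epsilon_kN\,t^{d^k},\qquad k\ge0,\quad N\in\N .
\]
This holds for $u=t$. It is preserved by addition, since leading terms of
equal degree have equal signs. If it holds for $u$, then the leading term
of $\varphi\circ u$ is $\epsilon_{k+1}N^dt^{d^{k+1}}$. The claim follows,
and Chebyshev's theorem applied to $u-c$ gives the inequality.

Thus $\Sc_1(\varphi)$ is not dense. The same is evident for polynomials of
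degree at most $1$. The final assertion now follows from
Lemma~\ref{lem:reduction}.
\end{proof}

\end{document}
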